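# Universal Level Bounds for Half-Sample and Bootstrap Comparisons of Two Samples, with Application to Fractile Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahalanobis (1960) and Sen (2005) compared fractile graphs by resampling within each sample, since covariates on different scales cannot be pooled. We show that comparisons of this kind admit level bounds for every statistic, without smoothness, moment or limit conditions. The null hypothesis is that the two populations coincide, possibly after unknown transformations that leave the statistic unchanged. A P-value based on repeated random splits of the samples is at most $\alpha$ with probability at most $2\alpha$. For two samples of the same size $n$ and any real statistic, the one-sided P-value of Efron's bootstrap is at most $\alpha$ with probability at most
$$(2\alpha)^{1/(e-1)}+C\sqrt{(\log n)/n},$$
where $C$ is an absolute constant. The exponent $1/(e-1)$ is best possible. For statistics in arbitrary metric spaces, again with equal sample sizes, consider rejecting when the separation exceeds a multiple of the sum of the two bootstrap radii. The smallest multiple for which the limiting worst-case level tends to zero with $\alpha$ is exactly 3. For fractile graphs, the null hypothesis is equality of the conditional laws of the response at each fractile. Equality of the graphs reduces to this by randomized rounding when the response has known bounds.

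*AMS (2000) subject classification.* Primary 62G09; secondary 62G10, 62G08, 60E15.

*Keywords and phrases.* Fractile graphical analysis, interpenetrating samples, error area, bootstrap, finite sample validity, reverse hypercontractivity.

## 1 Introduction: Resampling Without Pooling

Let $(X,Y)$ be a bivariate population in which $X$ has a continuous distribution function $F$. Its fractile graph is $m(t)=E(Y\mid F(X)=t)$. Mahalanobis (1960) introduced this curve to compare household budgets at dates between which prices had changed. It is unaffected by increasing transformations of $X$, so the change in prices need not be known.

The same feature makes significance hard to assess. A household in one survey cannot be ranked among the households of the other, so the ordinary permutation test is unavailable. Sampling error has to be judged inside each sample. Mahalanobis divided each sample into two halves, and compared the area separating the two samples' graphs with the areas between the graphs of the halves. He suggested a chi-square approximation for the squared ratio. Sen (2005) smoothed the graphs and bootstrapped each sample separately, and Sen and Chaudhuri (2010) proposed a bootstrap test based on isotonic estimates. These tests were assessed by simulation.

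Behind these proposals is a general question. Does the variation found by resampling within two samples tell us how far apart they can be by chance? The usual answer depends on the statistic. Bootstrap consistency is proved under regularity conditions (Bickel and Freedman, 1981; Præstgaard and Wellner, 1993). It fails for heavy-tailed means (Athreya, 1987), for the Grenander estimator (Sen, Banerjee and Woodroofe, 2010) and for some rank statistics (Lin and Han, 2024). Subsampling theory needs a limit law and a rate of convergence (Politis and Romano, 1994).

In this paper we give an answer that does not depend on the statistic. It is governed by the fraction $\eta$ of the observations that a resample leaves out. For two samples of equal size from one population and $\eta\le 1/2$, the worst limiting level of a one-sided test of nominal level $\alpha$ is
$$\alpha^{\eta/(1-\eta)+o(1)}\qquad\text{as }\alpha\to0 .$$
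The exponent is 1 for half-sampling, $1/(e-1)\approx0.582$ for the bootstrap of Efron (1979), and 0 for the Bayesian bootstrap. Thus three schemes that agree to first order for regular statistics have quite different guarantees. We know of no earlier bound on the level of a bootstrap test that covers all statistics.

Some related results should be mentioned. Hartigan (1969) obtained exact inference from subsample values under symmetry. Kuchibhotla, Balakrishnan and Wasserman (2024) use disjoint batches and a bound on the median bias. The jackknife inequality of Efron and Stein (1981) holds for all square integrable symmetric statistics, but only in expectation. Soloff, Barber and Willett (2024) proved that bagging stabilizes every bounded algorithm, and the odds of omitting an observation also enter their bound.

Our factor 2 comes from a counting argument for tournaments (Landau, 1953), which was used for the jackknife+ by Barber et al. (2021) and for linear models by Guan (2024). For the bootstrap, we combine an exchange of the omitted observations with the reverse hypercontractive inequality of Borell (1982). We use that inequality in the manner of Mossel et al. (2006) and Mossel (2012).

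In Section 2 we define the procedures, and in Section 3 we state the main results. Section 4 applies them to fractile graphs. Section 5 gives the extremal examples. The proofs are in Section 6.

## 2 Half-Sample and Bootstrap P-values

Let $Z=(Z_1,\dots,Z_{n_1})$ and $Z'=(Z'_1,\dots,Z'_{n_2})$ be samples in a standard Borel space. All maps are assumed measurable, and $0<\alpha<1$ throughout. We state the results under the following hypothesis.

(H) The pooled vector $(Z,Z')$ is exchangeable.

This holds for independent random samples from one population. Every bound proved under (H) also holds under the next hypothesis, as one sees by applying the bound to the transformed data.

(H′) There are maps $g_1,g_2$, possibly unknown, such that the samples $(g_1(Z_i))$ and $(g_2(Z'_i))$ satisfy (H). Almost surely, the procedure gives the same output on these samples as on $Z$ and $Z'$.

Besides fractile graphs, (H′) covers rank statistics for populations with the same copula. It also covers functions of interpoint distances for populations that agree up to a rigid motion.

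**Half-samples.** Draw an integer $J$ from the hypergeometric law
$$P(J=j)=\binom{n_1}{j}\binom{n_2}{j}\Big/\binom{n_1+n_2}{n_1}.$$
Split the first sample at random into an unordered part $A$ of size $J$ and the remainder $C$. Split the second sample in the same way into $B$, of size $J$, and $D$. When $n_1=n_2$, the four parts are approximately half-samples.

A *comparison* is a function $\varphi(A,C;B,D)\in\{0,1\}$, where the value 1 means that the split gives no evidence of a difference. We impose one condition.

(S) $\varphi(A,C;B,D)+\varphi(B,C;A,D)\ge1$ whenever $A$ and $B$ have the same size.

For instance, $\varphi=\mathbf 1\{T(A)\le T(B)\}$ satisfies (S) for any real statistic $T$. Comparisons of whole curves are given in Section 4. If $N$ independent splits give the values $\varphi_1,\dots,\varphi_N$, put
$$\widehat\pi_N=\frac{1+\varphi_1+\dots+\varphi_N}{N+1},\qquad \widehat\pi_\infty=E(\varphi_1\mid Z,Z'). \tag{1}$$

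**The bootstrap.** Here we take $n_1=n_2=n$. A resampling scheme is specified by weights satisfying the following condition.

(W) $W=(W_1,\dots,W_n)$ is an exchangeable vector of nonnegative weights, independent of the data.

The resample is the measure $Z^W=\sum_iW_i\delta_{Z_i}$. It omits
$$K=\#\{i:W_i=0\}$$
observations. For Efron's bootstrap, $W$ is multinomial with $n$ trials and equal probabilities, and $K/n\to1/e$ in probability.

Let $T$ be any real function of the resample, and let $W'$ be an independent copy of $W$. The one-sided bootstrap P-value is
$$\pi(Z,Z')=P\{T(Z^W)\le T(Z'^{W'})\mid Z,Z'\}. \tag{2}$$
We write $s_n(\alpha)$ for the supremum of $P\{\pi(Z,Z')\le\alpha\}$ over all sample spaces, all $T$ and all laws satisfying (H).

The restriction to equal sizes cannot be dropped. Otherwise the total weight of a resample would be a statistic that separates the samples.

## 3 Level Bounds for Arbitrary Statistics

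We begin with half-samples.

**THEOREM 3.1** *Assume (H) and (S). For all $n_1,n_2\ge1$ and $1\le N\le\infty$,*
$$P(\widehat\pi_N\le\alpha)\le2\alpha .$$
*The constant 2 cannot be replaced by a smaller absolute constant.*

The next theorem is our main result. Write $\bar\Phi$ for the standard normal upper tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$.

**THEOREM 3.2** *Let $n_1=n_2=n$, assume (W), and put $\theta(\eta)=\eta/(1-\eta)$.*

*(i) Let $0<\eta\le1/2$. Put $\varepsilon_n(\eta)=P(J>K)$, where now $J$ is Binomial$(n,\eta)$ and independent of $K$. Then*
$$s_n(\alpha)\le(2\alpha)^{\theta(\eta)}+\{2\varepsilon_n(\eta)\}^{\eta}. \tag{3}$$

*(ii) Suppose that $K/n\to\eta\in[0,1/2]$ in probability, and let $\theta=\theta(\eta)$. Then*
$$\bar\Phi(\sqrt\theta\,z_\alpha)\le\liminf_{n\to\infty}s_n(\alpha)\le\limsup_{n\to\infty}s_n(\alpha)\le(2\alpha)^{\theta}. \tag{4}$$
*Both outer terms are $\alpha^{\theta+o(1)}$ as $\alpha\to0$.*

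If $K/n$ has a limit above $1/2$, then (3) with $\eta=1/2$ gives the limiting bound $2\alpha$. Hence, among schemes for which $K/n$ converges to a constant, the limiting worst-case level tends to zero with $\alpha$ exactly when a positive fraction is omitted. It is $O(\alpha)$ exactly when at least half is omitted.

**COROLLARY 3.3** *For Efron's bootstrap there is an absolute constant $C$ such that, for all $n\ge2$ and all $\alpha$,*
$$s_n(\alpha)\le(2\alpha)^{1/(e-1)}+C\sqrt{(\log n)/n}.$$
*No bound of the form $C'\alpha^{\gamma}+o(1)$, as $n\to\infty$, holds for all $\alpha$ with $\gamma>1/(e-1)$.*

There is also a consequence for a single sample.

**COROLLARY 3.4** *Let $Z$ be an i.i.d. sample of size $n\ge2$, let $T$ be any real statistic, and let $\alpha<1/4$. Let $[L(Z),U(Z)]$ be a finite interval that leaves probability at most $\alpha$ on each side under Efron's bootstrap distribution of $T$. Then there is a nonrandom number $\vartheta$, depending on the population, $n$ and the interval procedure, such that*
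$$P\{L(Z)\le\vartheta\le U(Z)\}\ge1-2\left\{(4\alpha)^{1/(e-1)}+C\sqrt{(\log n)/n}\right\}^{1/2}.$$

The number $\vartheta$ need not be the parameter that $T$ was meant to estimate. A percentile interval can therefore be aimed at the wrong target. But for small $\alpha$ and large $n$, it is always wide enough to cover a fixed target with high probability.

We now turn to curves. Let $T$ take values in a separable metric space with metric $d$. A *bootstrap ball* has a centre $c(Z)$ and a radius $r(Z)$ such that
$$P\{d(T(Z^W),c(Z))>r(Z)\mid Z\}\le\alpha. \tag{5}$$
In the usual ball, $c(Z)$ is the estimate from the full sample and $r(Z)$ is the smallest radius satisfying (5). For $\lambda>0$, let $s_n(\alpha,\lambda)$ be the supremum of
$$P\big[d(c(Z),c(Z'))>\lambda\{r(Z)+r(Z')\}\big]$$
over all spaces, statistics, bootstrap balls and laws satisfying (H).

**THEOREM 3.5** *Let $n_1=n_2=n$ and assume (W). Suppose that $K/n\to\eta$ in probability, where $1/k<\eta<1/(k-1)$ for an integer $k\ge3$.*

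*(i) With $\kappa=k(k-2)/\{2(k\eta-1)\}$,*
$$\limsup_{n\to\infty}s_n(\alpha,k)\le(4k\alpha)^{1/(\kappa-1)}.$$

*(ii) If $\lambda<k$, then $s_n(\alpha,\lambda)\to1$ for every $\alpha$. This remains true if only i.i.d. samples and the usual balls are allowed.*

*In particular, for Efron's bootstrap the critical factor is 3, and $\limsup_ns_n(\alpha,3)\le(12\alpha)^{1/14}$.*

We do not claim that the exponents of $\alpha$ in Corollary 3.4 and Theorem 3.5(i) are optimal.

## 4 Comparison of Fractile Graphs

Suppose that we have independent random samples from $(X_1,Y_1)$ and $(X_2,Y_2)$. The covariates have continuous distribution functions $F_1,F_2$, and the fractile graphs are $m_1,m_2$. Consider the hypotheses
$$H_0:\ m_1=m_2,\qquad\qquad H_0^*:\ (F_1(X_1),Y_1)\stackrel{d}{=}(F_2(X_2),Y_2).$$
They coincide for binary responses. A response with known bounds can be scaled to $[0,1]$ and replaced by a Bernoulli variable with that conditional mean. This adds noise but preserves the fractile graph, and it turns $H_0$ into $H_0^*$.

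An exact test of $H_0^*$ can be obtained by cutting the samples into many equal blocks and permuting the block estimates; compare Canay, Romano and Shaikh (2017). The estimator is then applied only to small blocks. For the related problem of equal copulas, Seo (2018) justifies randomization tests asymptotically. The tests below use just two parts of each sample, as Mahalanobis did.

Let $\widehat m_A$ be any estimate computed from the responses in a subsample $A$, listed in increasing order of the covariate. It may be Mahalanobis' polygon, an isotonic fit, or a kernel estimate with a cross-validated bandwidth. It may also be the whole family of kernel estimates in a multi-scale analysis. Put $\widehat m_\emptyset=0$. Let $\|\cdot\|$ be any seminorm, such as the area over all fractiles or over the bottom decile.

*4.1. Separation and error areas.* We describe two comparisons.

(a) Average the graphs of the two parts of each sample, and measure the separation by
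$$S(A,C;B,D)=\left\|\frac{J\widehat m_A+(n_1-J)\widehat m_C}{n_1}-\frac{J\widehat m_B+(n_2-J)\widehat m_D}{n_2}\right\|.$$
Put $\varphi=\mathbf 1\{S(B,C;A,D)\ge S(A,C;B,D)\}$. When $n_1=n_2=2J$,
$$S(B,C;A,D)=\tfrac12\|(\widehat m_C-\widehat m_D)-(\widehat m_A-\widehat m_B)\|.$$
This is half the error area between two interpenetrating estimates of $m_1-m_2$. The P-value is thus the proportion of splits in which the error is at least the separation.

(b) Keep Mahalanobis' own separation $\|\widehat m_1-\widehat m_2\|$, where $\widehat m_1=\widehat m_{A\cup C}$ and $\widehat m_2=\widehat m_{B\cup D}$. Put $\varphi=1$ exactly when
$$\|\widehat m_A-\widehat m_1\|+\|\widehat m_C-\widehat m_1\|+\|\widehat m_B-\widehat m_2\|+\|\widehat m_D-\widehat m_2\|\ge\|\widehat m_1-\widehat m_2\|. \tag{6}$$

**COROLLARY 4.1** *Under $H_0^*$, comparisons (a) and (b) both satisfy $P(\widehat\pi_N\le\alpha)\le2\alpha$, for every estimate and seminorm as above and all $n_1,n_2,N$.*

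For a fixed bandwidth, comparison (a) is also asymptotically exact under the weaker hypothesis $H_0$. No rounding is needed, and the error variances may differ.

**THEOREM 4.2** *Let $n_1=n_2=n$ and $EY_1^2+EY_2^2<\infty$. Use the Nadaraya–Watson estimate of Sen (2005) with the normal kernel and a fixed bandwidth, and the $L^1$ or $L^2$ norm on $[0,1]$. Under $H_0$, $\sqrt n(\widehat m_1-\widehat m_2)$ converges in law in $L^2[0,1]$ to a centred Gaussian element $G$. Suppose that $G$ is not identically zero, and put $Q(x)=P(\|G\|\ge x)$. Then comparison (a) satisfies*
$$\widehat\pi_\infty-Q(\sqrt n\,\|\widehat m_1-\widehat m_2\|)\xrightarrow{P}0. \tag{7}$$
*In particular, $P(\widehat\pi_\infty\le\alpha)\to\alpha$.*

Relation (7) persists under contiguous alternatives. The test therefore has the same local power as the test based on $\|\widehat m_1-\widehat m_2\|$ with its limiting null law known.

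*4.2. Bootstrap method.* In a bootstrap resample, tied covariates almost surely carry the same response, so $\widehat m$ is well defined. Under $H_0^*$ with $n_1=n_2$, Corollary 3.3 applies to every real feature of $\widehat m$, and Theorem 3.5 applies to the whole graph.

Sen's procedure differs from the test in Theorem 3.5. It jitters the resamples and refers the observed separation, without inflation, to distances between pairs of replicates. We make no claim about that version.

## 5 Extremal Examples

**EXAMPLE 1.** *The factor 2.* Let $n_1=n_2=n$, and let all observations be independent and uniform on the unit square. Fix $j\ge1$, and mark the $j$ pooled observations with the largest first coordinates. Let $\Psi(A)$ be the number of marked points in $A$, plus the fractional part of the sum of the second coordinates in $A$. Then $\varphi=\mathbf 1\{\Psi(A)\le\Psi(B)\}$ satisfies (S).

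With probability tending to $2^{-j}$, all marked points lie in the first sample. Condition on first coordinates for which this happens. Then $\varphi=1$ exactly when $A$ has no marked point and its fractional part is at most that of $B$. This has probability tending to $2^{-j-1}$.

For two independent splits, the four sets $A,B,\widetilde A,\widetilde B$ are distinct and nonempty with probability tending to one. Their fractional parts are then independent and uniform, so the conditional variance of $\widehat\pi_\infty$ tends to zero. Therefore
$$\liminf_nP(\widehat\pi_\infty\le\alpha)\ge2^{-j}\qquad\text{for every }\alpha>2^{-j-1}.$$

**EXAMPLE 2.** *The exponent.* Let the observations be independent standard normal variables. Let $T$ be the mean of the distinct values in the resample, and let $K/n\to\eta\in[0,1/2]$. Given the data and $K$, $T(Z^W)$ is the mean of a simple random sample of size $n-K$. Its variance is the sample variance of $Z$ multiplied by
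$$\frac1{n-K}-\frac1n=\frac{\theta(\eta)+o_P(1)}{n}.$$

Put $\xi_n=\sqrt{n/2}\,(\bar Z-\bar Z')$, which is standard normal. If $\eta>0$, the central limit theorem for simple random sampling (Hájek, 1960) gives
$$\pi(Z,Z')=\bar\Phi\big(\xi_n/\sqrt{\theta(\eta)}\big)+o_P(1).$$
If $\eta=0$, Chebyshev's inequality gives $\pi(Z,Z')=\mathbf 1\{\xi_n<0\}+o_P(1)$. In both cases $P(\pi\le\alpha)\to\bar\Phi(\sqrt{\theta(\eta)}\,z_\alpha)$. For Efron's bootstrap, the two ends of (4) are as follows.

| Nominal level $\alpha$ | Limit in this example | Limiting bound for all statistics |
|---|---|---|
| 0.05 | 0.105 | 0.262 |
| 0.01 | 0.038 | 0.103 |
| 0.001 | 0.009 | 0.027 |

**EXAMPLE 3.** *The factor $k$.* In the setting of Theorem 3.5, fix $\beta$ with $\eta<\beta<1/(k-1)$. Let the observations be independent and uniform on $\{1,\dots,n^3\}$, and let $T$ be the set of distinct values in the resample.

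Form a graph on the subsets of $\{1,\dots,n^3\}$ by joining each set of size $n$ to its proper subsets of size at least $(1-\beta)n$. Let $d$ be the graph distance truncated at $2k$. Two steps from a set of size $n$ replace at most $\beta n$ of its elements. Since $(k-1)\beta<1$ and the graph is bipartite, disjoint sets of size $n$ are at distance $2k$.

With probability tending to one, all $2n$ observations are distinct. Also $P(K>\beta n)\le\alpha$ for large $n$. The usual bootstrap balls then have radii at most 1, while their centres are at distance $2k$. So the test rejects whenever $\lambda<k$. Every finite metric space embeds isometrically in some $\mathbb R^m$ with the maximum norm, and hence the failure occurs even for simultaneous bands.

## 6 Proofs

**PROOF OF THEOREM 3.1.** Index the pooled observations by $1,\dots,n_1+n_2$. For index sets $x,y$ of size $n_1$, put
$$f(x,y)=\varphi\big(x\setminus y,\ x\cap y;\ y\setminus x,\ (x\cup y)^c\big),$$
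where each index set stands for the corresponding observations. By (S),
$$f(x,y)+f(y,x)\ge1,\qquad f(x,x)=1. \tag{8}$$

Let $x_0$ index the first sample. If $y$ is uniformly distributed, the four sets determined by $(x_0,y)$ have exactly the law of the split in Section 2. Hence
$$\widehat\pi_N=\frac1{N+1}\sum_{l=0}^Nf(x_0,x_l),$$
with $x_1,\dots,x_N$ independent and uniform. By (H), the law of $\widehat\pi_N$ is unchanged if $x_0$ is also drawn uniformly and independently. We do this and condition on the data.

For finite $N$, let $I$ be the set of $i\in\{0,\dots,N\}$ with $\sum_lf(x_i,x_l)\le\alpha(N+1)$. By (8),
$$\tfrac12|I|^2\le\sum_{i,l\in I}f(x_i,x_l)\le\alpha(N+1)|I|.$$
Thus $|I|\le2\alpha(N+1)$, and symmetry gives $P(0\in I)\le2\alpha$.

For $N=\infty$, let $\mathcal A=\{x:E_yf(x,y)\le\alpha\}$ have probability $q$. The same argument gives
$$\tfrac12q^2\le E[f(x,y)\mathbf 1\{x,y\in\mathcal A\}]\le\alpha q,$$
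so $q\le2\alpha$. The last assertion follows from Example 1. □

For the bootstrap we need two preliminary facts. Let $\mu$ be the uniform law on $\{-1,1\}^n$. Call $(x,y)$ a *$\rho$-correlated pair* if $x\sim\mu$ and $y$ is obtained by changing each sign of $x$ independently with probability $(1-\rho)/2$. The set of changed coordinates is independent of $x$, and it is also independent of $y$. Write $N_\rho f(x)=E\{f(y)\mid x\}$.

The inequality of Borell (1982), presented in Section 3 of Mossel et al. (2006), gives for $f,g\ge0$ and $0\le\rho<1$
$$Ef(x)g(y)\ge\|f\|_{1-\rho}\|g\|_{1-\rho},\qquad \exp\{E\log N_\rho f(x)\}\ge\|f\|_{1-\rho^2},$$
where $\|f\|_r=(\int f^rd\mu)^{1/r}$. In particular, if $\mu(\mathcal A)=\mu(\mathcal B)=q$, then
$$P(x\in\mathcal A,\ y\in\mathcal B)\ge q^{2/(1-\rho)}, \tag{9}$$
$$\exp\{E\log N_\rho\mathbf 1_{\mathcal A}(x)\}\ge q^{1/(1-\rho^2)}. \tag{10}$$

The second fact is that, for $p,a,b\ge0$ and $\kappa\ge2$,
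$$p^\kappa\le ap+b\quad\Longrightarrow\quad p\le a^{1/(\kappa-1)}+b^{1/\kappa}. \tag{11}$$
Indeed, if $p=a^{1/(\kappa-1)}+u$ with $u>0$, then $p^{\kappa-1}\ge a+u^{\kappa-1}$. Therefore $b\ge p(p^{\kappa-1}-a)\ge u^\kappa$.

For $x\in\{-1,1\}^n$, let $Z(x)$ be the sample whose $i$-th entry is $Z_i$ if $x_i=1$ and $Z'_i$ otherwise. Under (H), $(Z(x),Z(-x))$ has the law of $(Z,Z')$ for every $x$.

**PROOF OF THEOREM 3.2.** Fix $T$ and a law satisfying (H), and put $p=P\{\pi(Z,Z')\le\alpha\}$. We construct a second pair of samples that shares its resamples with the first. The two pairs can then rarely be significant in opposite directions, whereas (9) forces this to happen with probability at least $p^{1/\eta}$.

*Step 1: the coupling.* By (W), $\pi$ depends only on the two unordered samples. By (H), given these unordered samples, the orders of $Z$ and $Z'$ are independent and uniform.

Let $V$ and $V'$ be the increasing rearrangements of $W$ and $W'$. Given the unordered samples, $(Z^V,Z'^{V'})$ therefore has the same law as $(Z^W,Z'^{W'})$. With $\mathcal E=\{\pi(Z,Z')\le\alpha\}$, it follows that
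$$P\big(\mathcal E\cap\{T(Z^V)\le T(Z'^{V'})\}\big)=E\{\mathbf 1_{\mathcal E}\,\pi(Z,Z')\}\le\alpha p. \tag{12}$$

Let $J$ be Binomial$(n,\eta)$, independent of everything else. Exchange $Z_i$ and $Z'_i$ for $i\le J$, and call the resulting samples $\widetilde Z$ and $\widetilde Z'$. By (H), the pair $(\widetilde Z',\widetilde Z)$ has the law of $(Z,Z')$ and is independent of $(V,V')$. Put $\widetilde{\mathcal E}=\{\pi(\widetilde Z',\widetilde Z)\le\alpha\}$, noting the reversed order of the arguments. As in (12),
$$P\big(\widetilde{\mathcal E}\cap\{T(\widetilde Z'^{V'})\le T(\widetilde Z^V)\}\big)\le\alpha p. \tag{13}$$

*Step 2: an upper bound.* Except on an event of probability at most $2\varepsilon_n(\eta)$, the first $J$ entries of both $V$ and $V'$ vanish. In that case only omitted observations have been exchanged, so
$$\widetilde Z^V=Z^V,\qquad \widetilde Z'^{V'}=Z'^{V'}.$$
At least one of the two inequalities between values of $T$ in (12) and (13) must then hold. Hence
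$$P(\mathcal E\cap\widetilde{\mathcal E})\le2\alpha p+2\varepsilon_n(\eta). \tag{14}$$

*Step 3: a lower bound.* Let $(x,y)$ be a $(1-2\eta)$-correlated pair, independent of the data. The number of coordinates in which $x$ and $y$ differ has the law of $J$. By (H), the four unordered samples $Z,Z',\widetilde Z,\widetilde Z'$ have the same joint law as $Z(x),Z(-x),Z(y),Z(-y)$.

Given the data, put
$$\mathcal A=\{v\in\{-1,1\}^n:\pi(Z(v),Z(-v))\le\alpha\},\qquad q=\mu(\mathcal A).$$
Then $Eq=p$ and $\mu(-\mathcal A)=q$. Applying (9) conditionally on the data, and then Jensen's inequality, we obtain
$$P(\mathcal E\cap\widetilde{\mathcal E})=P(x\in\mathcal A,\ y\in-\mathcal A)\ge E\,q^{1/\eta}\ge p^{1/\eta}. \tag{15}$$
Now (14), (15) and (11), with $\kappa=1/\eta$, give (3).

*Step 4: the limit.* Suppose that $K/n\to\eta>0$. Then $\varepsilon_n(\eta')\to0$ for each $\eta'<\eta$. Apply (3) with $\eta'$ and let $\eta'\uparrow\eta$ to get the upper bound in (4). That bound is trivial for $\eta=0$. The lower bound is Example 2. The last assertion follows from $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$. □

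**PROOF OF COROLLARY 3.3.** Put $\delta=2\sqrt{(\log n)/n}$ and $\eta=1/e-\delta$. By enlarging $C$ we may assume $\eta\ge1/4$. We may also assume $2\alpha\le1$.

We have $EK=n(1-1/n)^n\ge(n-1)/e$, so $E(J-K)\le1-n\delta$. The variable $J-K$ is a function of $2n$ independent draws, each of which can change it by at most 1. The bounded differences inequality gives
$$\varepsilon_n(\eta)=P(J-K\ge1)\le e^{-n\delta^2}=n^{-4}.$$
The last term in (3) is therefore at most $2/n$.

For $0<u\le1$ and $\theta\ge1/3$, we have $|\partial u^\theta/\partial\theta|\le3/e$. Also $0\le\theta(1/e)-\theta(\eta)\le4\delta$. Hence $(2\alpha)^{\theta(\eta)}\le(2\alpha)^{1/(e-1)}+12\delta/e$, which proves the bound. The optimality of the exponent follows from (4). □

**PROOF OF COROLLARY 3.4.** Let $b$ be the expression in braces. We may assume $b<1$. Let $Z'$ be an independent copy of $Z$. If $L(Z)>U(Z')$, then $\pi(Z,Z')\le2\alpha$. By Corollary 3.3,
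$$P\{L(Z)>U(Z')\}\le b.$$
Let $\vartheta$ be a $\sqrt b$-quantile of $U(Z)$, so that $P\{U(Z)<\vartheta\}\le\sqrt b\le P\{U(Z)\le\vartheta\}$. By independence,
$$\sqrt b\,P\{L(Z)>\vartheta\}\le P\{L(Z)>\vartheta\ge U(Z')\}\le b.$$
Thus the interval misses $\vartheta$ on each side with probability at most $\sqrt b$. □

**PROOF OF THEOREM 3.5.** Part (ii) is Example 3. For part (i), fix $\eta'\in(1/k,\eta)$ and define $\tau\in(0,1)$ and $\kappa'$ by
$$\tau^2=\frac{1-2\eta'}{1-2/k},\qquad\kappa'=\frac k{1-\tau^2}=\frac{k(k-2)}{2(k\eta'-1)}.$$
Let $p$ be the rejection probability with $\lambda=k$ for a given statistic, ball and law.

*Step 1: a cycle of samples.* Independently of the data, draw $y^0\sim\mu$ and independent variables $t_1,\dots,t_n$, uniform on $\{1,\dots,k\}$. For $0\le j\le k$, put $y^j_i=y^0_i$ if $j<t_i$, and $y^j_i=-y^0_i$ otherwise. Each $y^j$ is uniform, consecutive vectors are $(1-2/k)$-correlated, and $y^k=-y^0$.

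For $0\le j<k$, obtain $x^j$ from $y^j$ by changing each sign independently with probability $(1-\tau)/2$. Put $x^{j+k}=-x^j$, and read indices modulo $2k$. Every consecutive pair $(x^j,x^{j+1})$ is then $\rho$-correlated with $\rho=\tau^2(1-2/k)=1-2\eta'$.

Write $c_j=c(Z(x^j))$ and $r_j=r(Z(x^j))$, and put
$$\mathcal E_j=\{d(c_j,c_{j+k})>k(r_j+r_{j+k})\}.$$
Then $P(\mathcal E_j)=p$ and $\mathcal E_{j+k}=\mathcal E_j$.

*Step 2: a lower bound.* Given the data, $\mathcal E_j=\{x^j\in\mathcal A\}$ for a set $\mathcal A$ that does not depend on $j$. Its measure $q$ satisfies $Eq=p$. The vectors $x^0,\dots,x^{k-1}$ are conditionally independent given the $y^j$. By Jensen's inequality and (10),
$$P\Big(\bigcap_j\mathcal E_j\,\Big|\,Z,Z'\Big)=E_y\prod_{j<k}N_\tau\mathbf 1_{\mathcal A}(y^j)\ge\exp\Big\{\sum_{j<k}E_y\log N_\tau\mathbf 1_{\mathcal A}(y^j)\Big\}\ge q^{\kappa'}.$$
A second use of Jensen's inequality gives
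$$P\Big(\bigcap_j\mathcal E_j\Big)\ge p^{\kappa'}. \tag{16}$$

*Step 3: common resamples.* For each $j$, let $I_j=\{i:x^j_i\ne x^{j+1}_i\}$. Order the indices uniformly at random, subject to those in $I_j$ coming first. Assign to them, in this order, the increasingly sorted entries of a fresh copy of $W$. Call the resulting vector $W^j$.

The law of $I_j$ is invariant under permutations, so the ordering is unconditionally uniform and $W^j$ has the law of $W$. Since $W^j$ depends only on $I_j$ and fresh randomness, it is independent of $(Z,Z',x^j)$. It is likewise independent of $(Z,Z',x^{j+1})$.

Call the edge $(j,j+1)$ *good* if the following three conditions hold:

1. $W^j$ vanishes on $I_j$;
2. $d\big(T(Z(x^j)^{W^j}),c_j\big)\le r_j$;
3. $d\big(T(Z(x^{j+1})^{W^j}),c_{j+1}\big)\le r_{j+1}$.

The first condition fails with probability $\varepsilon_n(\eta')$. By (5), the probability that $\mathcal E_j$ occurs and the second condition fails is at most $\alpha p$. The same bound holds for $\mathcal E_{j+1}$ and the third condition. On a good edge the two resamples coincide, so $d(c_j,c_{j+1})\le r_j+r_{j+1}$.

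*Step 4: an upper bound.* Suppose that all $2k$ edges are good, and choose $j$ to maximize $r_j+r_{j+k}$. The two arcs of the cycle between $j$ and $j+k$ give
$$2d(c_j,c_{j+k})\le\sum_{l=0}^{2k-1}d(c_l,c_{l+1})\le2\sum_{l=0}^{k-1}(r_l+r_{l+k})\le2k(r_j+r_{j+k}).$$
Thus $\mathcal E_j$ fails. On $\bigcap_j\mathcal E_j$, therefore, some edge is not good. With (16), this yields
$$p^{\kappa'}\le4k\alpha p+2k\,\varepsilon_n(\eta').$$
By (11),
$$s_n(\alpha,k)\le(4k\alpha)^{1/(\kappa'-1)}+\{2k\,\varepsilon_n(\eta')\}^{1/\kappa'}.$$
Let $n\to\infty$ and then $\eta'\uparrow\eta$. For Efron's bootstrap, $k=3$ and $\kappa=3/\{2(3/e-1)\}<15$. □

**PROOF OF COROLLARY 4.1.** Replacing $(X,Y)$ by $(F_j(X),Y)$ in sample $j$ almost surely preserves all ranks within that sample. So $H_0^*$ implies (H′), and it remains to check (S). This is immediate for (a).

For (b), consider the closed path through the estimates computed from
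$$A\cup C,\quad A,\quad A\cup D,\quad D,\quad B\cup D,\quad B,\quad B\cup C,\quad C .$$
Its length is the sum of the left sides of (6) for $(A,C;B,D)$ and $(B,C;A,D)$. Each of the two right sides is a distance between points of the path, and so is at most half its length. Hence (6) holds for at least one of the two arrangements. □

**PROOF OF THEOREM 4.2.** We use the standard linearization for concomitants (compare Bhattacharya, 1974) and the method of Hoeffding (1952).

Let $h$ be the bandwidth. Let $w_t(u)$ be proportional to $\exp\{-(t-u)^2/(2h^2)\}$, with $\int_0^1w_t(u)\,du=1$. This function and its first two derivatives in $u$ are bounded on $[0,1]^2$.

Consider a sample of size $\ell$ from either population, with $U_i=F(X_i)$ and ranks $R_i$. Approximating the denominator of the estimate by its integral gives
$$\widehat m(t)=\frac{1+O(1/\ell)}{\ell}\sum_iY_i\,w_t\Big(\frac{R_i}{\ell+1}\Big).$$
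Since $\max_i|R_i/(\ell+1)-U_i|=O_P(\ell^{-1/2})$, Taylor's formula shows that, uniformly in $t$,
$$\widehat m(t)=\frac1\ell\sum_iY_iw_t(U_i)+\frac1{\ell(\ell-1)}\sum_{i\ne l}Y_iw_t'(U_i)\big(\mathbf 1\{U_l\le U_i\}-U_i\big)+O_P(1/\ell).$$
The second term is a U-statistic. It differs from its Hájek projection by a variable with second moment $O(\ell^{-2})$, uniformly in $t$. Thus, in $L^2[0,1]$,
$$\widehat m=m_h+\frac1\ell\sum_i\psi(U_i,Y_i)+O_P(1/\ell), \tag{17}$$
where $m=m_1=m_2$, $m_h(t)=\int_0^1m(v)w_t(v)\,dv$, and
$$\psi(u,y)(t)=y\,w_t(u)-m_h(t)+\int_0^1m(v)w_t'(v)\big(\mathbf 1\{u\le v\}-v\big)\,dv .$$
Write $\psi_{1i}$ and $\psi_{2i}$ for these centred, square integrable summands in the two samples.

Given a split, each of its four parts is an i.i.d. sample, and their sizes are $n/2+o_P(n)$. Let $\epsilon_{1i}$ and $\epsilon_{2i}$ equal $-1$ on $A$ and $B$ respectively, and $1$ elsewhere. Put
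$$G_n=\frac1{\sqrt n}\sum_i(\psi_{1i}-\psi_{2i}),\qquad G_n^\epsilon=\frac1{\sqrt n}\sum_i(\epsilon_{1i}\psi_{1i}-\epsilon_{2i}\psi_{2i}).$$
By (17), $\sqrt n(\widehat m_1-\widehat m_2)=G_n+o_P(1)$, and
$$\sqrt n\,S(A,C;B,D)=\|G_n\|+o_P(1),\qquad\sqrt n\,S(B,C;A,D)=\|G_n^\epsilon\|+o_P(1). \tag{18}$$
The central limit theorem in $L^2[0,1]$ gives $G_n\xrightarrow{d}G$.

Two independent splits $\epsilon,\widetilde\epsilon$ divide each sample into four sign classes of size $n/4+o_P(n)$. Apply the central limit theorem to each class. Since the sign patterns $(1,1,-1,-1)$ and $(1,-1,1,-1)$ are orthogonal, $(G_n^\epsilon,G_n^{\widetilde\epsilon})$ converges in law to two independent copies of $G$.

The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous law. So, for each $x$, the variable $P(\|G_n^\epsilon\|\ge x\mid Z,Z')$ has mean tending to $Q(x)$ and variance tending to zero. By monotonicity and the continuity of $Q$, the convergence in probability is uniform in $x$. Together with (18), this proves (7). Finally, $Q(\|G\|)$ is uniform on $[0,1]$. □

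## References

Athreya, K.B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.*, **15**, 724–731.

Barber, R.F., Candès, E.J., Ramdas, A. and Tibshirani, R.J. (2021). Predictive inference with the jackknife+. *Ann. Statist.*, **49**, 486–507.

Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.*, **2**, 1034–1039.

Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.*, **9**, 1196–1217.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, **180**, 225–234.

Canay, I.A., Romano, J.P. and Shaikh, A.M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, **85**, 1013–1030.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.*, **7**, 1–26.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, **9**, 586–596.

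Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.*, **52**, 2059–2080.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, **5**, 361–374.

Hartigan, J.A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.*, **64**, 1303–1317.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, **23**, 169–192.

Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B*, **86**, 586–622.

Landau, H.G. (1953). On dominance relations and the structure of animal societies, III. *Bull. Math. Biophys.*, **15**, 143–148.

Lin, Z. and Han, F. (2024). On the failure of the bootstrap for Chatterjee's rank correlation. *Biometrika*, **111**, 1063–1070.

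Mahalanobis, P.C. (1960). A method of fractile graphical analysis. *Econometrica*, **28**, 325–351.

Mossel, E. (2012). A quantitative Arrow theorem. *Probab. Theory Related Fields*, **154**, 49–88.

Mossel, E., O'Donnell, R., Regev, O., Steif, J.E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, **154**, 299–336.

Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, **22**, 2031–2050.

Præstgaard, J. and Wellner, J.A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.*, **21**, 2053–2086.

Sen, B. (2005). Estimation and comparison of fractile graphs using kernel smoothing techniques. *Sankhyā*, **67**, 305–334.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.*, **38**, 1953–1977.

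Sen, B. and Chaudhuri, P. (2010). Mahalanobis's fractile graphs: some history and new developments. Technical report, Indian Statistical Institute.

Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.

Soloff, J.A., Barber, R.F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.*, **25**(131), 1–35.
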